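Claude

*Autonomous unpublished manuscript*

*Article*

# A Short Proof of the Variance Limit of the Smoothed Minimum Error Entropy Criterion

**Abstract:** Chen and Principe stated that, as the smoothing factor grows, the smoothed minimum error entropy (SMEE) criterion reduces to the error variance plus a vanishing term. Their argument quotes a de Bruijn identity for non-Gaussian perturbations, which contains all of the difficulty. We give a short proof from first principles. The lower bound is Fatou's lemma, and the upper bound is Gibbs' inequality with one explicit comparison function. Only one weak derivative of the kernel is used, and the error is never truncated. We also show that the statement is false without some restriction, even for a positive analytic kernel. Among the pairs of kernel and error for which its terms are finite, our proof covers exactly those for which it is true. These include every finite-variance error when the kernel is Gaussian, Laplace, logistic or Student, and every kernel of finite entropy and Fisher information when the error has slightly more than two moments. The expansion for small smoothing factors follows from the same proof.

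**Keywords:** entropy; minimum error entropy criterion; de Bruijn identity; Fisher information

**MSC Codes:** 62B10

## 1. Introduction

In supervised learning, a mapping $g$ is judged by the distribution of its error $E=Y-g(X)$, where $X$ is the input and $Y$ is the real-valued target. The minimum error entropy criterion scores $g$ by the Shannon entropy $H(E)$. When the error density is estimated with a Parzen window, the population quantity behind the estimate is $H(E+\lambda Z)$. Here $\lambda>0$ is the smoothing factor, and $Z$ is independent of $(X,Y)$ and has the kernel $\kappa$ as its density.

Chen and Principe [1] studied this SMEE criterion. Their main result ([1], Proposition 4, Equations (29)–(33)) is that

$$H(E+\lambda Z)=H(Z)+\log\lambda+\frac{J(Z)}{2\lambda^2}\left(\sigma_E^2+o(1)\right),\qquad \lambda\to\infty, \tag{1}$$

where $J$ is the Fisher information and $\sigma_E^2$ is the error variance. Thus minimizing the smoothed entropy amounts to minimizing $\sigma_E^2+o(1)$. Related limits for Renyi-type criteria appear in [2,3]. Both (1) and its companion for small $\lambda$ ([1], Property 3) are deduced from the generalized de Bruijn identity for independent $V$ and $W$:

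$$H(V+sW)-H(V)=\tfrac12\,\sigma_W^2J(V)\,s^2+o(s^2),\qquad s\downarrow0. \tag{2}$$

Identity (2) is taken from Rioul [4], who writes the left side as an average of divergences, expands each one to second order, and averages the expansions. Another brief derivation expands the density through characteristic functions [5]. Both arguments pass a remainder through an integral without a bound. As we shall see, smoothness and rapid decay of the density of $V$, together with finite variance of $W$, cannot justify this step.

Rigorous versions of (2) belong to the theory of weak signals. Ibragimov and Khas'minskii [6] and Prelov and van der Meulen [7] treat more general channels under additional regularity conditions. Gaussian $V$ is treated in [8,9]. Recently, Ye and Yao [10] obtained the expansion under the Sobolev condition used below, for $W$ taking finitely many values.

Our proof combines three familiar tools: square roots of densities, as in Le Cam [11]; the variational formula for mutual information [12]; and the comparison of Kullback–Leibler and Hellinger divergences up to a logarithm, as in [13]. The simplification comes from the comparison function (10). It turns the upper bound into a triangle inequality valid for every $s$, so that no second derivative of a density and no differentiation of the entropy is needed.

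Section 2 establishes a lower and an upper bound on the left side of (2). Section 3 deduces (1), and then shows that the condition used is necessary and can fail. Section 4 concludes.

## 2. Some Basic Properties of the Entropy Increment

Let $V$ and $W$ be independent real random variables. We assume that $W$ has finite variance $\sigma^2$. Since entropy is shift invariant, we take $\mathbf EW=0$. We assume that $V$ has a density $f$ with finite entropy and finite Fisher information. As usual, the latter means that $u=\sqrt f$ is locally absolutely continuous with $u'\in L^2$, and then $J=J(V)=4\int u'^2dx$. The density $f$ is bounded, since $f'=2uu'$ is integrable. Also, $u'=0$ almost everywhere on $\{u=0\}$, since these points are minima of $u$.

For a function $F$ of $x$ and possibly $W$, write $\|F\|^2=\mathbf E\int F^2dx$. The formula $u(x-h)-u(x)=-h\int_0^1u'(x-\theta h)\,d\theta$ and the continuity of translation in $L^2$ give

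$$\|u(\cdot-h)-u\|\le|h|\,\|u'\|,\qquad \frac{u(\cdot-h)-u}{h}\to-u'\ \text{ in }L^2\text{ as }h\to0. \tag{3}$$

For $s>0$, put

$$a=u(x-sW),\qquad b=(\mathbf Ea^2)^{1/2},\qquad \Delta(s)=H(V+sW)-H(V).$$

Then $b^2$ is the density of $V+sW$. Finally, for $p\ge0$ and $q>0$, let

$$\Phi(p,q)=p^2\log(p^2/q^2)-p^2+q^2 ,$$

with $\Phi(0,0)=0$ and $\Phi(p,0)=\infty$ for $p>0$.

**Property 1:** For $q>0$ we have $\Phi(p,q)=(p-q)^2\psi(p/q)$, where $\psi$ is continuous, $\psi(1)=2$, and

$$\tfrac23\,(1+\log^+r)\le\psi(r)\le2\,(1+\log^+r). \tag{4}$$

*Proof:* The function $\Phi(r,1)$ and its first derivative vanish at $r=1$, and its second derivative is $4+4\log r$. Taylor's formula gives

$$\psi(r)=2+4\int_0^1(1-\theta)\log(1-\theta+\theta r)\,d\theta .$$

On $[0,1]$ this increases from $\psi(0)=1$ to $\psi(1)=2$. For $r\ge1$, the logarithm in the integral lies between $\theta\log r$ and $\log r$. ∎

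**Property 2:** For every positive measurable function $c$ of $x$ alone,

$$\Delta(s)=\mathbf E\int\Phi(a,b)\,dx\le\mathbf E\int\Phi(a,c)\,dx. \tag{5}$$

*Proof:* At each $x$ we have $\mathbf E\Phi(a,b)=\mathbf E[a^2\log a^2]-b^2\log b^2$. By Fubini's theorem, the first term on the right is integrable with integral $-H(V)$. This gives the equality. The inequality follows from $\mathbf E\Phi(a,c)-\mathbf E\Phi(a,b)=\Phi(b,c)\ge0$. ∎

**Property 3:** The entropy increment satisfies

$$\liminf_{s\downarrow0}\Delta(s)/s^2\ge\tfrac12\sigma^2J. \tag{6}$$

*Proof:* Fix a point $x$ at which $u$ is positive and differentiable. Since $f$ is bounded, $|f(x-h)-f(x)|\le C_x|h|$ for all $h$. Dominated convergence gives $(b^2-u^2)/s\to-f'(x)\,\mathbf EW=0$. Hence, by Property 1,

$$\frac{b-u}{s}\to0,\qquad\frac{a-u}{s}\to-Wu',\qquad\frac{\Phi(a,b)}{s^2}\to2W^2u'^2. \tag{7}$$

Since $\Phi\ge0$, Fatou's lemma in (5) gives the lower bound $2\sigma^2\|u'\|^2=\frac12\sigma^2J$. ∎

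The upper bound involves the quantity

$$\Lambda(s)=\mathbf E\int(a-u)^2\,\ell\,dx,\qquad \ell=\log^+\min\{a/u,\ 2+W^2\}, \tag{8}$$

where a ratio with zero denominator is read as $\infty$. It is finite, because $\int(a-u)^2dx\le2$.

**Property 4:** For all $s>0$ and $0<\varepsilon\le1$,

$$\Delta(s)\le\tfrac12(\sigma+\pi\varepsilon)^2J\,s^2+\frac2\varepsilon\,\Lambda(s). \tag{9}$$

*Proof:* In (5), choose

$$c=u+\varepsilon s\,m,\qquad m(x)=\int\frac{|u'(x-sy)|}{1+y^2}\,dy>0. \tag{10}$$

Minkowski's inequality gives $\|m\|\le\pi\|u'\|$. Moreover,

$$|a-u|=s\left|\int_0^Wu'(x-sy)\,dy\right|\le(1+W^2)\,s\,m .$$

Where $a>c$, the bounds $c\ge u$ and $c\ge\varepsilon sm$ therefore give

$$\frac ac\le1+\frac{a-u}{c}\le1+\frac1\varepsilon\min\Big\{\frac au-1,\ 1+W^2\Big\}=1+\frac{e^\ell-1}{\varepsilon}\le e^{\ell/\varepsilon},$$

the last step being Bernoulli's inequality. At these points we also have $0<a-c\le a-u$. So (4) yields, at every point,

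$$\Phi(a,c)\le2(a-c)^2+\frac2\varepsilon(a-u)^2\ell .$$

Integrate this inequality. By (3), $\|a-c\|\le\|a-u\|+\varepsilon s\|m\|\le s(\sigma+\pi\varepsilon)\|u'\|$, and (9) follows. ∎

**Remark 1:** For standard Gaussian $V$, the choice $c=u$ in (5) already gives $\Delta(s)\le\sigma^2s^2/2$, which matches (6). In general that choice can give an infinite bound, for instance when $f$ has compact support. The term $\varepsilon sm$ in (10) removes this obstacle at the cost of replacing $\sigma$ by $\sigma+\pi\varepsilon$.

## 3. How the Criterion Behaves for Large and Small Smoothing Factors

We keep the assumptions of Section 2, and write

$$D(h)=\int f(x-h)\log\frac{f(x-h)}{f(x)}\,dx=\int\Phi\big(u(x-h),u(x)\big)\,dx .$$

**Proposition 1:** Identity (2) holds whenever

$$\Lambda(s)=o(s^2)\quad\text{as }s\downarrow0. \tag{L}$$

Each of the following conditions implies (L):

**(A)** $\mathbf E[W^2\log(2+W^2)]<\infty$, with no further condition on $V$;

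**(B)** $D(h)\le Ch^2$ for some constant $C$ and all $h$, with no further condition on $W$.

*Proof:* Under (L), divide (9) by $s^2$, let $s\downarrow0$, and then let $\varepsilon\downarrow0$. Together with (6), this proves (2).

Now fix the value of $W$. By (3), $(a-u)^2/s^2\to W^2u'^2$ in $L^1(dx)$. The factor $\ell$ is bounded and tends to zero wherever $u>0$. Hence

$$s^{-2}\int(a-u)^2\ell\,dx\to0 .$$

By (3), this expression is at most $\|u'\|^2W^2\log(2+W^2)$. By (4), it is also at most $\frac32D(sW)/s^2$, which under (B) is at most $\frac32CW^2$. In either case, dominated convergence gives (L). ∎

The two limits in [1] follow at once.

**Proposition 2:** Let $H(Z)$, $J(Z)$ and $\sigma_E^2$ be finite, and define

$$F_\lambda(g)=\frac{2\lambda^2}{J(Z)}\big[H(E+\lambda Z)-H(Z)-\log\lambda\big].$$

Minimizing $H(E+\lambda Z)$ over $g$ is equivalent to minimizing $F_\lambda(g)$. If the pair $(V,W)=(Z,E-\mathbf E[E])$ satisfies (L), in particular under (A) or (B), then

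$$F_\lambda(g)=\sigma_E^2+o(1),\qquad\lambda\to\infty. \tag{11}$$

If instead $H(E)$, $J(E)$ and $\sigma_Z^2$ are finite and the pair $(V,W)=(E,Z-\mathbf E[Z])$ satisfies (L), then

$$H(E+\lambda Z)=H(E)+\tfrac12\lambda^2\sigma_Z^2J(E)+o(\lambda^2),\qquad\lambda\downarrow0. \tag{12}$$

*Proof:* A density cannot be constant on $\mathbb R$, so $J(Z)>0$. Thus $F_\lambda$ is an increasing affine function of $H(E+\lambda Z)$ whose coefficients do not depend on $g$. Since $H(E+\lambda Z)=\log\lambda+H(Z+E/\lambda)$, formula (11) is (2) with $s=1/\lambda$. Formula (12) is (2) with $s=\lambda$. ∎

**Remark 2:** Formula (11) is the same as (1). As in [1], the limit is taken for each fixed $g$. Condition (A) holds for every error with a finite moment of some order greater than two. Condition (B) holds for the standard Gaussian kernel, where $D(h)=h^2/2$, and for the standard Laplace kernel, where $D(h)=e^{-|h|}-1+|h|\le h^2/2$. By Taylor's formula and the zero mean of the score, it also holds for every positive $C^2$ kernel with $(\log\kappa)''$ bounded below. This includes the logistic and Student kernels.

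The proof of the main result is now complete. The next two propositions show that (L) excludes no valid case and that it cannot be dropped.

**Proposition 3:** Under the assumptions of Section 2 alone,

$$\liminf_{s\downarrow0}\ s^{-2}\Big(\Delta(s)-\tfrac1{24}\Lambda(s)\Big)\ge\tfrac12\sigma^2J. \tag{13}$$

Consequently, each of (2), (11) and (12) holds if and only if the corresponding pair satisfies (L).

*Proof:* We first show that $\|b-u\|=o(s)$. The function $\mathbf E(a-u)^2-(b-u)^2=2u(b-\mathbf Ea)$ is nonnegative. By (7) and Fatou's lemma, first in $W$ and then in $x$,

$$\liminf_{s\downarrow0}\ s^{-2}\big(\|a-u\|^2-\|b-u\|^2\big)\ge\sigma^2\|u'\|^2 .$$

Since $\|a-u\|^2\le s^2\sigma^2\|u'\|^2$ by (3), we get $\|b-u\|=o(s)$.

Next, put $K=2(2+W^2)^{1/4}$. We claim that

$$(a-u)^2\ell\le24\,\Phi(a,b)+K^2\log(2+W^2)\,(b-u)^2. \tag{14}$$

If $a\le u$, the left side vanishes. If $0<a-u\le K|b-u|$, the last term suffices. In the remaining case, $a>u$ and $b\le u+(a-u)/K$. We may assume $b>0$, since otherwise $\Phi(a,b)=\infty$. As $K\ge2$, we obtain $a-u\le2(a-b)$ and $\min\{a/u,K\}\le2a/b$. Then (4) gives

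$$\ell\le4\log\min\{a/u,K\}\le4\big(1+\log^+(a/b)\big)\le6\,\psi(a/b),$$

which proves (14).

Subtract the left side of (14) from the right side and divide by $24s^2$. The result is nonnegative, and by (7) it tends to $2W^2u'^2$ almost everywhere on $\{u>0\}$. The last term of (14) integrates to $\mathbf E[K^2\log(2+W^2)]\,\|b-u\|^2=o(s^2)$. Fatou's lemma now gives (13). ∎

**Proposition 4:** If $V$ violates (B), there is a $W$ with mean zero and variance one such that $\limsup_{s\downarrow0}\Delta(s)/s^2=\infty$. Hence (2) holds for all finite-variance $W$ if and only if $V$ satisfies (B).

*Proof:* Let

$$Q(h)=\int\big(u(x-h)-u(x)\big)^2\log^+\frac{u(x-h)}{u(x)}\,dx .$$

By (3) and (4), $D(h)\le2h^2\|u'\|^2+2Q(h)$. So for each $k\ge1$ there is $h_k\ne0$ with $Q(h_k)>4^kh_k^2$. By monotone convergence, we can choose an increasing sequence $w_k\ge\max\{1,k|h_k|\}$ such that this inequality persists when the ratio inside the logarithm is capped at $2+w_k^2$.

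Give $W$ mass $2^{-k-1}w_k^{-2}$ at each of $\pm w_k$, and put the remaining mass at zero. Then $W$ has mean zero and variance one. For $s_k=|h_k|/w_k\to0$, the atom at which $s_kW=h_k$ gives

$$\Lambda(s_k)\ge2^{-k-1}w_k^{-2}\,4^kh_k^2=2^{k-1}s_k^2 .$$

The conclusion follows from (13). ∎

**Remark 3:** The use of rare large values, and the role of the ratio $D(h)/h^2$, come from Verdú's capacity per unit cost [14]. Condition (B) fails for every compactly supported kernel. It also fails for the positive analytic kernel $\kappa(x)\propto e^{-x^4}$, where $D(h)=h^4+6h^2\,\mathbf EZ^2$. So (1) is not valid for all kernels and errors.

**Remark 4:** The failure affects how mappings are ranked, so a different normalization cannot repair it. Take $\kappa(x)\propto e^{-x^4}$ and the variable $W$ of Proposition 4. Let $G\sim N(0,2)$ and $Y\sim N(0,1)$, with $W,G,Y$ independent, and put $X=(W,G)$. The mappings $g_1(X)=-W$ and $g_2(X)=-G$ have errors with smooth densities and variances $2$ and $3$. Adding an independent variable cannot lower entropy, so $H(Z+s(Y+W))\ge H(Z+sW)$. Therefore $\limsup_{\lambda\to\infty}F_\lambda(g_1)=\infty$, whereas $F_\lambda(g_2)\to3$ by (A). For arbitrarily large $\lambda$, the SMEE criterion prefers the mapping with the larger error variance.

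**Remark 5:** Formula (1) presupposes $J(Z)<\infty$. If $J(V)=\infty$ and $\sigma>0$, identity (2) survives in the form $\Delta(s)/s^2\to\infty$. Indeed, the middle expression in (5) is the mutual information $I(W;V+sW)$. Let $N$ be an independent standard Gaussian variable. Data processing and the proof of Property 3, applied to $V+\delta N$, give

$$\liminf_{s\downarrow0}\Delta(s)/s^2\ge\tfrac12\sigma^2J(V+\delta N)\qquad\text{for every }\delta>0.$$

As $\delta\downarrow0$, the square root of the density of $V+\delta N$ tends to $u$ in $L^2$. If $J(V+\delta N)$ stayed bounded along a sequence, weak compactness would give $u$ a weak derivative in $L^2$, a contradiction. So the right side tends to infinity.

## 4. Conclusions

The variance limit of the SMEE criterion follows from two elementary bounds on the entropy increment. Fatou's lemma gives the lower bound, and Gibbs' inequality with a slightly enlarged square root of the kernel gives the upper bound. Exchanging the roles of kernel and error gives the expansion for small smoothing factors.

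The statement in [1] for arbitrary kernels and errors is false. Whenever the quantities in it are finite, it holds exactly under condition (L), and the proof above covers all such cases. Among kernels of finite entropy and Fisher information, it holds for every finite-variance error precisely when the divergence between the kernel and its translates is bounded by a constant times the squared shift.
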